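# Tight Cost–Score Trade-offs in Action Extraction for Random Forests and Boosted Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal action extraction (OAE) asks for the cheapest change to an input that raises the score of an additive tree model to a target. Cui, Chen, He and Chen proved that OAE is NP-hard. Their theorem does not say how much of the target an efficient algorithm can reach, or how much it gains by paying more than the optimum.

We answer both questions for trees of depth $d$, in terms of an explicit constant $\gamma\approx0.362$. It is NP-hard to distinguish a random forest that accepts some input unanimously from one that gives every input a vote share of at most $2^{-\gamma d^2+O(d\log d)}$. A deterministic algorithm matches this bound without exceeding the optimal cost. On binary features, the algorithm reaches $2^{-\gamma(d-b)^2-O(d\log d)}$ at $2^b$ times the optimal cost. Under the Small-Set Expansion Hypothesis this whole curve is optimal, even when the cost is the number of changed features.

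**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Action extraction, counterfactual explanation, tree ensemble, hardness of approximation, randomized rounding

## 1. INTRODUCTION

Random forests and boosted trees inform decisions in lending, medicine and marketing. A person who receives an unfavorable prediction usually wants to know what to change. Cui et al. [8] formalized this as the OAE problem, proved it NP-hard, and solved it by integer programming.

An efficient algorithm must therefore concede something: it may fall short of the target score, or it may overspend. Existing hardness results say little about the size of these concessions. In particular, the reduction in [8] uses binary features and zero cost. In that setting a random input reaches each reachable leaf with probability at least $2^{-d}$, so no reduction of this kind can give a gap beyond $1$ versus $2^{-d}$.

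We show that the true gap is exponential in $d^2$. All logarithms are binary. Define

$$\psi(y)=y\log(2^{1/y}-1),\qquad K=\int_0^1\psi(y)\,dy\approx0.691,\qquad \gamma=\frac1{4K}\approx0.362 .$$

Our contributions are the following.

- We strengthen the NP-hardness theorem of [8] to a gap of $1$ versus $2^{-\gamma d^2+O(d\log d)}$. The result uses categorical features, holds at any cost, and needs no unproved hypothesis (Theorem 1).
- We show that a budget alone creates the same gap on binary features, and that overspending by a factor $2^b$ removes only $b$ levels of depth from the exponent. This result assumes the Small-Set Expansion Hypothesis (Theorem 2).
- We give an algorithm, polynomial for each fixed $d$, that matches both results up to the $O(d\log d)$ term (Theorem 3).

Section 2 describes the models. Section 3 proves the hardness results and Section 4 develops the algorithm. Section 5 discusses earlier work, and Section 6 concludes.

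## 2. ADDITIVE TREE MODELS

### 2.1 General model

An **additive tree model (ATM)** on $D$ features assigns the score

$$F(\mathbf x)=\sum_{t=1}^T w_tf_t(\mathbf x),$$

where each $f_t$ is a binary decision tree. A node compares a numerical feature with a threshold, or tests whether a categorical feature lies in a given set. Leaf $k$ of tree $t$ has value $h_{t,k}$. The model has *depth $d$* if every path contains at most $d$ tests.

As in [8], the *partitions* of a feature are its categories, or the intervals between its thresholds. A feature with two partitions is *binary*.

We normalize so that $h_{t,k}\in[0,1]$, $w_t\ge0$ and $\sum_tw_t=1$.

### 2.2 Random forests

A random forest has $w_t=1/T$ and $h_{t,k}\in\{0,1\}$. Its score is the fraction of trees that accept. Our hardness results use only this case.

### 2.3 Boosted trees

A boosted model is normalized by subtracting from each weighted tree its smallest leaf value, and dividing by the sum of the ranges of the weighted trees. Our algorithm applies to the normalized score.

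## 3. THE OPTIMAL ACTION EXTRACTION PROBLEM

We use the cost matrices of [8]. Moving feature $i$ of the current input $\mathbf x^c$ to partition $j$ costs $C_{ij}\in[0,\infty]$, and staying costs $0$. The cost $\ell(\mathbf x)$ is the sum over all features.

*Definition 1.* **The OAE problem.** Given $F$, $\mathbf x^c$, the costs and a target $z\in(0,1]$, minimize $\ell(\mathbf x)$ subject to $F(\mathbf x)\ge z$. We write OPT for the minimum.

We reduce from two problems.

*Definition 2.* **A unique game** is a bipartite graph on $\mathcal A\cup\mathcal B$, regular on the side $\mathcal A$, with a permutation $p_e$ of $[L]$ on each edge. A labeling satisfies $e=(A,B)$ if $p_e$ maps the label of $A$ to that of $B$.

Bhangale and Khot [5] proved that for every $\xi>0$ there is an $L$ for which the following cases are NP-hard to distinguish.

- *Yes:* some labeling satisfies all edges at a $\frac12-\xi$ fraction of the vertices of $\mathcal A$.
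- *No:* every labeling satisfies at most a $\xi$ fraction of the edges.

*Definition 3.* **The Small-Set Expansion Hypothesis (SSEH)** [21]. In a regular graph on $V$, let $E(X,X')$ be the probability that a random directed edge leads from $X$ to $X'$. SSEH states that for every $\xi>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish.

- *Yes:* some set $S$ of $\delta|V|$ vertices has $E(S,S)\ge(1-\xi)\delta$.
- *No:* every set $S$ of $\delta|V|$ vertices has $E(S,S)\le\xi\delta$.

For a sufficiently large absolute constant $c_0$, put

$$s(d,b)=2^{-\gamma(d-b)^2+c_0d\log d}.$$

**THEOREM 1.** *Fix a sufficiently large $d$. Given a random forest of depth $d$ whose nodes test categorical features for equality with a constant, it is NP-hard to distinguish the following cases:*

- *$F(\mathbf x)=1$ for some $\mathbf x$;*
- *$F(\mathbf x)\le s(d,0)$ for every $\mathbf x$.*

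**THEOREM 2.** *Assume SSEH. Fix a sufficiently large $d$ and an integer $0\le b\le d$ with $s(d,b)<1$. Given a random forest of depth $d$ on $\{0,1\}^D$ and an integer $k$, it is NP-hard to distinguish the following cases:*

- *$F(\mathbf x)=1$ for some $\mathbf x$ with $\|\mathbf x\|_0\le k$;*
- *$F(\mathbf x)\le s(d,b)$ for every $\mathbf x$ with $\|\mathbf x\|_0\le2^bk$.*

Sections 3.1–3.3 build the tools, and Sections 3.4 and 3.5 give the two reductions.

### 3.1 Run lengths

The constant $\gamma$ comes from one distribution, which also drives the algorithm. Suppose each internal node of a tree has one marked child. A path through $N$ marked nodes is described by *run lengths* $r=(r_1,\dots,r_N)$, where $r_j\ge1$ counts the steps to the next marked node. Write $|r|=\sum_jr_j$ and $r_{\le j}=(r_1,\dots,r_j)$.

Let $N_j=N-j+1$. Draw the $r_j$ independently with

$$\Pr[r_j=a]=(2^{N/N_j}-1)\,2^{-aN/N_j},\qquad a=1,2,\dots$$

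Let $\pi_N(u)$ be the probability that $r$ has prefix $u$, and let $H(r)=-\sum_{j=1}^N\log\pi_N(r_{\le j})$.

**LEMMA 1.** *(a) Every $r$ satisfies $H(r)\le\gamma|r|^2+N$.*

*(b) Let $n$ be large and $N=\lfloor n/(2K)\rfloor$. There is a set $\mathcal R$ of sequences, of probability at least $1/n$, whose members satisfy $|r|\le n$ and $H(r)\ge\gamma n^2-O(n)$.*

PROOF. The entry $r_j$ occurs in $N_j$ prefixes. Hence

$$H(r)=N|r|-N\sum_{i=1}^N\psi(i/N).$$

The function $\psi(y)=1+y\log(1-2^{-1/y})$ decreases from $1$ to $0$, so the last sum lies in $[KN-1,KN]$. Therefore

$$N|r|-KN^2\le H(r)\le N|r|-KN^2+N.\tag{1}$$

Since $N|r|-KN^2\le|r|^2/(4K)$, part (a) follows.

For (b), the mean of $r_j$ is $\chi(N_j/N)$, where

$$\chi(y)=\frac1{1-2^{-1/y}}=\psi(y)-y\psi'(y).$$

This function increases from $1$ to $2$, and integration by parts gives $\int_0^1\chi=2K$. So $\mathbb E|r|\in[2KN,2KN+1]$, which is within $2$ of $n$.

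The $r_j$ have uniformly bounded third moments, and those with $N_j\ge N/2$ have variance at least $1/4$. By the Berry–Esseen theorem, the distribution function of $|r|$ is within $O(N^{-1/2})$ of that of a Gaussian with the same mean and variance $\Theta(N)$. For fixed $W$ and large $n$, this Gaussian gives mass $\Omega(WN^{-1/2})$ to $(n-W,n]$.

Thus, for a large absolute constant $W$, the set $\mathcal R=\{r:n-W<|r|\le n\}$ has probability at least $N^{-1/2}\ge1/n$. On this set (1) gives $H(r)\ge N(n-W)-KN^2=\gamma n^2-O(n)$. □

### 3.2 Probing trees

For the rest of Section 3, fix

$$n=d-b-\lceil9\log d\rceil,$$

with $b=0$ for Theorem 1. The condition $s(d,b)<1$ ensures that $n$ is large. Take $N\le n$ and $\mathcal R$ from Lemma 1(b), and write $\pi=\pi_N$. A sequence is determined by its set of partial sums, so $|\mathcal R|\le2^n$. From now on, a *prefix* means a nonempty prefix of a member of $\mathcal R$.

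**The tree.** Suppose each prefix $u$ is assigned a yes/no test, called its *probe*. The *probing tree* starts at the empty sequence. At a sequence $u$, it tries the probes of the prefixes $(u,a)$ in increasing order of $a$ and moves to the first that succeeds. It rejects if none succeeds, and accepts on reaching length $N$.

The probe of $u$ is at most the $|u|$-th test on its path, so the tree has depth $n$. If the tree accepts, then the probes of all prefixes of some $r\in\mathcal R$ succeed. Conversely, if exactly those probes succeed, the tree accepts.

**The alphabet.** Let

$$\Omega=\{(m,a):0\le m\le n^2,\ a\in\mathbb Z_{2^m}\},\qquad \nu_0(m,a)=\frac{2^{-m}}{n^2+1}.$$

A *shift* $g\in\mathbb Z_{2^{n^2}}$ acts by $(m,a)-g=(m,\,a-g\bmod2^m)$. Shifts preserve $\nu_0$, and they act on strings coordinatewise.

Give each prefix $u$ a symbol $\omega(u)=(m,a)$ with $m=\lceil-\log\pi(u)\rceil$. Lemma 1(a) gives $m\le n^2$. At most $2^m$ prefixes of a given length have the same $m$, so we can give distinct symbols to prefixes of equal length.

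Let $\lambda_0$ be the law of $(\omega(r_{\le1}),\dots,\omega(r_{\le N}))$ conditioned on $r\in\mathcal R$. Each of its marginals is at most $\Gamma\nu_0$, where $\Gamma=2n(n^2+1)$.

**The sample.** Let $(\Sigma,\nu)$ be a finite probability space with full support. Let $\lambda$ be a law on $\Sigma^N$ with marginals $\lambda_j\le\Gamma\nu$. One example is $(\Omega,\nu_0,\lambda_0)$. Put $\eta=1/(2\Gamma n^2)$ and

$$\mathcal P=\eta\lambda+(1-\eta)\bigotimes_{j=1}^N\frac{\nu-\eta\lambda_j}{1-\eta}.$$

Every marginal of $\mathcal P$ is $\nu$.

Let $y\sim\mathcal P$, and let $f_1,\dots,f_N$ be functions of mean zero under $\nu$. For $j\ne j'$, Cauchy–Schwarz gives

$$|\mathbb E f_j(y_j)f_{j'}(y_{j'})|\le\Big(\eta+\frac{\eta^2}{1-\eta}\Big)\Gamma\|f_j\|_2\|f_{j'}\|_2\le n^{-2}\|f_j\|_2\|f_{j'}\|_2 .$$

Consequently

$$\mathbb E\Big(\sum_jf_j(y_j)\Big)^2\le\Big(1+\frac1n\Big)\sum_j\|f_j\|_2^2.\tag{2}$$

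Let $Y$ be an $N\times L$ array with independent columns drawn from $\mathcal P$. Obtain $Y'$ by resampling each entry from $\nu$, independently with probability $1/(2n)$. We write $Y_j$ and $Y'_j$ for the rows. A given column escapes resampling with probability at least $1/2$.

**Influences.** We use standard facts about product spaces [18, Chapters 8 and 10]. Let $f=\sum_{X\subseteq[L]}f_X$ be the orthogonal decomposition of a function on $(\Sigma^L,\nu^L)$. Put

$$\mathrm{Inf}_i(f)=\sum_{X\ni i}\|f_X\|_2^2,\qquad Uf=\sum_X\sigma^{|X|}f_X,\qquad \sigma^2=1-\frac1{2n}.$$

Then $\mathbb E[f(Y'_j)\mid Y]=U^2f(Y_j)$. Influences are convex in $f$. If $f$ has values in $[0,1]$, each influence is at most $1$, and $\sum_i\mathrm{Inf}_i(Uf)\le2n$.

The hypercontractivity theorem gives a $\kappa\in(0,1]$, depending only on $\nu$ and $\sigma$, such that $\|Uf\|_{2+\kappa}\le\|f\|_2$ for every real $f$ and every $L$.

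A *table* is a family $G=(G_\omega)_{\omega\in\Omega}$ of functions $\Sigma^L\to[0,1]$. Define

$$\mathrm{val}(G)=\sum_{r\in\mathcal R}\mathbb E\prod_{j=1}^NG_{\omega(r_{\le j})}(Y'_j),\qquad I_\tau(G)=\{i:\mathrm{Inf}_i(UG_\omega)>\tau\text{ for some }\omega\}.$$

The lists $I_\tau(G)$ and $I_{\tau/2}(G)$ have size at most $Q=4n|\Omega|/\tau$. If $\bar G$ is the mean of a random table $G$, convexity gives

$$i\in I_\tau(\bar G)\ \Longrightarrow\ \Pr[i\in I_{\tau/2}(G)]\ge\tau/2.\tag{3}$$

**LEMMA 2.** *There is a $\tau>0$, independent of $L$, with the following property. If $I_\tau(G)=\emptyset$ and $\mathbb E\,G_{(m,a)}\le2^{1-m}$ for all $(m,a)\in\Omega$, then $\mathrm{val}(G)\le2^{-\gamma n^2+O(n)}$. The implied constant is absolute.*

PROOF. Fix $r\in\mathcal R$, and write $\pi_j=\pi(r_{\le j})$ and $G_j=G_{\omega(r_{\le j})}$. Consider the martingales

$$M_{j,i}=\pi_j+\mathbb E\big[U^2G_j(Y_j)\mid\text{the first $i$ columns of }Y\big].$$

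They take values in $[\pi_j,1+\pi_j]$, and $M_{j,0}\le3\pi_j$. Given the first $i-1$ columns, the increment $\Delta_{j,i}=M_{j,i}-M_{j,i-1}$ is a mean-zero function of $Y_{j,i}$ alone.

Let $\rho=n/(n+1)$ and $\Phi(a)=\prod_ja_j^\rho$. Expand $\Phi(M_{\cdot,i})$ around $a=M_{\cdot,i-1}$. The linear term has conditional mean zero. The quadratic term is

$$\frac{\Phi(a)}2\Big[\rho^2\Big(\sum_j\frac{\Delta_{j,i}}{a_j}\Big)^2-\rho\sum_j\Big(\frac{\Delta_{j,i}}{a_j}\Big)^2\Big],$$

and its conditional mean is at most zero by (2). The third derivatives of $\Phi$ on $\prod_j[\pi_j,1+\pi_j]$ are bounded in terms of $n$. Hence, for a constant $c_n$,

$$\mathbb E\prod_jG_j(Y'_j)\le\mathbb E\,\Phi(M_{\cdot,L})\le\prod_j(3\pi_j)^\rho+c_n\sum_{j,i}\mathbb E|\Delta_{j,i}|^3.\tag{4}$$

The first inequality uses $y\le(y+\pi_j)^\rho$ for $y\in[0,1]$.

Let $\Delta'_{j,i}$ be the sum of the components $(UG_j)_X$ with $\max X=i$. Then $\Delta_{j,i}=U\Delta'_{j,i}$. Moreover, $\|\Delta'_{j,i}\|_2^2\le\tau$ and $\sum_i\|\Delta'_{j,i}\|_2^2\le1$. Since $|\Delta_{j,i}|\le1$, hypercontractivity gives

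$$\sum_i\mathbb E|\Delta_{j,i}|^3\le\sum_i\|\Delta'_{j,i}\|_2^{2+\kappa}\le\tau^{\kappa/2}.$$

Choose $\tau$ so that the last term of (4) is at most $2^{-n^2}$. The other term is at most $3^n2^{-\rho H(r)}\le2^{-\gamma n^2+O(n)}$ by Lemma 1(b). Summing over $\mathcal R$ completes the proof. □

### 3.3 Raising the score

In the yes case, our probing trees will give only a small score. We raise it with few additional levels.

**LEMMA 3.** *Fix an integer $a\ge0$. A random forest can be extended in polynomial time, using new binary features and $a$ more levels, so that:*

- *an input of score $\alpha$ extends to one of score $1-(1-\alpha)^{2^a}$;*
- *no extension has score above $2^a\alpha$.*

PROOF. Create a tree for each ordered $2^a$-tuple of old trees. It reads $a$ private *selector* bits and runs the member that they name. The bits can name an accepting member whenever there is one. Conversely, its output is at most the sum of the outputs of its members. □

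We always take $a=b+\lceil9\log d\rceil-6$, which gives depth $d-6$. For large $d$ the lemma has the following effect:

$$\begin{aligned}\text{a score of }\Omega(2^{-b}d^{-6})&\text{ can be raised to at least }1-2^{-3d^2};\\ \text{a score of at most }2^{-\gamma n^2+O(n)}&\text{ stays below }2^{-\gamma(d-b)^2+O(d\log d)}.\end{aligned}\tag{5}$$

**LEMMA 4.** *Fix $\varepsilon\in(0,1)$ and let $\varepsilon'=\varepsilon^2/100$. A random forest can be extended in polynomial time, using new categorical features and six more levels of equality tests, so that:*

- *an input of score at least $1-\varepsilon'$ extends to one of score $1$;*
- *no extension raises the score by more than $2\varepsilon$.*

PROOF. Identify the $T$ trees with the vertices of a $\Delta$-regular multigraph whose nontrivial eigenvalues have absolute value at most $\varepsilon'\Delta$. Here $\Delta\ge1/\varepsilon'$ is a constant. Powers of standard explicit expanders provide such graphs for every $T$; see [10]. View each edge as two arcs. Each vertex then has $2\Delta$ *ports*, one for each incident end of an arc.

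Let $m=\lceil\varepsilon\Delta\rceil$ and $c=\lfloor3\varepsilon'\Delta\rfloor$, so that $2\varepsilon'\Delta\le c\le m$. Join each of $2\Delta$ ports to three independent random *slots* out of $m$. The probability that Hall's condition fails for some set of at most $c$ ports is at most

$$\sum_{i=1}^c\binom{2\Delta}i\binom mi\Big(\frac im\Big)^{3i}\le\sum_{i\ge1}\Big(\frac{6e^2\varepsilon'}{\varepsilon^2}\Big)^i<1.$$

Fix a graph in which any $c$ or fewer ports can be matched to slots, and place a copy at each vertex. Each slot becomes a feature whose categories are the ports of its vertex.

Create one tree per arc. It tests the at most six slots adjacent to its two ports, and accepts if one of them names the corresponding port. Otherwise it runs the old tree at the tail of the arc. Each slot can make at most one tree accept, so the score rises by at most $m/\Delta\le2\varepsilon$.

Now suppose the set $Z$ of rejecting old trees has size at most $\varepsilon'T$. For any vertex set $X$, the expander mixing lemma bounds the number of arcs from $Z\cap X$ to $X$ by

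$$\Delta|Z||X|/T+\varepsilon'\Delta|X|\le c|X|.$$

By Hall's theorem, the arcs with tail in $Z$ can be assigned to their endpoints with at most $c$ arcs per vertex. Match the corresponding ports to slots, and set each matched slot to its port. Every new tree now accepts. □

### 3.4 Categorical features

PROOF OF THEOREM 1. Take $(\Sigma,\nu,\lambda)=(\Omega,\nu_0,\lambda_0)$, and take $\tau$ from Lemma 2. Choose $\xi\le1/6$ with $2Q\xi/\tau\le2^{-n^2}$, and consider a unique game with this $\xi$.

*Construction.* Create a feature $x_{B,y}\in\Omega$ for each $B\in\mathcal B$ and $y\in\Omega^L$. Generate a probing tree as follows.

1. Choose a uniform $A\in\mathcal A$, and independent uniform edges $e_j=(A,B_j)$ for $j=1,\dots,N$.
2. Sample $Y'$ and independent uniform shifts $g_1,\dots,g_N$.
3. Put $y_j=(Y'_j\circ p_{e_j}^{-1})-g_j$. The probe of a prefix $u$ of length $j$ is the test $x_{B_j,y_j}=\omega(u)-g_j$.

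The pair $(Y',g)$ ranges over a set of constant size. We may replace its law by a rational law within a factor $2$ on every outcome, and repeat trees to make all weights equal. This gives a random forest of polynomial size and changes every score by at most a factor $2$. We analyze the original law.

*Yes case.* Set $x_{B,y}$ to the coordinate of $y$ indexed by the label of $B$. With probability at least $1/3$, all edges at $A$ are satisfied. In that event, let $i$ be the label of $A$. The probe of a prefix $u$ of length $j$ succeeds exactly when $Y'_{j,i}=\omega(u)$.

With probability at least $\eta/2$, column $i$ comes from $\lambda$ and escapes resampling, and then the tree accepts. The score is therefore at least $\eta/6=\Omega(d^{-5})$.

*No case.* Fix any input and define

$$G^B_\omega(y)=\Pr_g[x_{B,y-g}=\omega-g].$$

For $y\sim\nu^L$, the string $y-g$ is independent of $g$. Hence $\mathbb E\,G^B_{(m,a)}\le2^{-m}$. Let $\bar G^A_\omega(y)$ be the mean of $G^B_\omega(y\circ p_e^{-1})$ over the edges $e=(A,B)$. Given $A$, the tree accepts with probability at most $\mathrm{val}(\bar G^A)$.

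Suppose a fraction $\alpha$ of the vertices $A$ have $I_\tau(\bar G^A)\ne\emptyset$. Label each of them by a member of this list. Label each $B$ by a uniform member of $I_{\tau/2}(G^B)$, if there is one. By (3), the expected fraction of satisfied edges is at least $\alpha\tau/(2Q)$. Thus $\alpha\le2^{-n^2}$. Lemma 2 applies at all other vertices, so the score is at most $2^{-\gamma n^2+O(n)}$.

Finally, apply (5), and then Lemma 4 with $\varepsilon=2^{-d^2}$. □

### 3.5 Binary features

A categorical feature takes only one value at a time. If we replace it by binary indicators, a budget enforces this restriction only on average, and an input may concentrate its spending. We prevent this with the erasure construction of Raghavendra, Steurer and Tulsiani [22], in the manner of Ghoshal and Lee [11].

PROOF OF THEOREM 2. We first allow unequal costs, with $\mathbf x^c=\mathbf 0$. In the no case we also allow *fractional inputs* $\mathbf x\in[0,1]^D$. For these the cost is linear, and each node testing feature $i$ succeeds independently with probability $x_i$.

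*Parameters.* Let $\beta=2^{-5n^2}$ and $\theta=2^{-b}/(4n)$. A random *tag* equals $0$, $1$ or $2$, with probabilities $1-\beta$, $\beta(1-\theta)$ and $\beta\theta$.

Take $\Sigma=\Omega\times\{0,1,2\}$. Let $\nu$ be $\nu_0$ with an independent tag. Let $\lambda$ be $\lambda_0$ with one independent tag shared by all $N$ entries. Then $\lambda_j\le\Gamma\nu$. Shifts leave tags unchanged.

Take $\tau$ from Lemma 2, and choose $\xi\le1/(4n)$ so small that

$$\frac{4\xi}{\beta\tau}(1+3Q)(1+12nQ)\le2^{-n^2}.\tag{6}$$

SSEH supplies $\delta$. Put $L=\lceil1/(\beta\delta)\rceil$, so that $1\le L\beta\delta\le2$. Consider a graph on $V$, where we may assume $\delta|V|\ge2$.

*Construction.* For $B\in V^L$ and $y\in\Sigma^L$, let $Z(B,y)$ be the multiset of those pairs $(B_i,y_i)$ whose tag is nonzero. Create a binary feature $x_{\omega,Z}$ for each $\omega\in\Omega$ and each possible multiset $Z$. Its cost is the probability that $Z(B,y)=Z$, for uniform $B$ and $y\sim\nu^L$.

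For $A\in V^L$, generate a *successor* $B$ in two steps. First replace each coordinate by an independent random neighbor, obtaining $A'$. Then resample each coordinate of $A'$ uniformly, independently with probability $1/(4n)$. If $A$ is uniform, so is $B$.

Generate a probing tree as follows.

1. Choose a uniform $A\in V^L$ and independent successors $B_1,\dots,B_N$.
2. Sample $Y'$ and independent uniform shifts $g_1,\dots,g_N$.
3. Put $Z_j=Z(B_j,Y'_j-g_j)$. The probe of a prefix $u$ of length $j$ is the test $x_{\omega(u)-g_j,\,Z_j}=1$.

As in Section 3.4, a factor $2$ in the scores buys equal weights and polynomial size.

*Yes case.* Let $S$ be the promised set. Put $x_{\omega,Z}=1$ exactly when $Z$ contains $(v,(\omega,2))$ for some $v\in S$. The cost is at most $L\delta\beta\theta\le2\theta\le2^{-b-1}$.

Call position $(j,i)$ *active* if $B_{j,i}\in S$ and $Y'_{j,i}$ has tag $2$. The probe of a prefix $u$ of length $j$ succeeds exactly when row $j$ has an active position with symbol $\omega(u)$. So the tree accepts if, for some column $i$, the following three independent events occur.

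- Column $i$ comes from $\lambda$, has tag $2$, and escapes resampling. This has probability at least $\eta\beta\theta/2$.
- All of $B_{1,i},\dots,B_{N,i}$ lie in $S$. This has probability at least $\delta\big(1-N(\xi+\frac1{4n})\big)\ge\delta/2$.
- No other column has an active position. This has probability at least $1-NL\delta\beta\theta\ge1/2$.

These outcomes are disjoint for different $i$. The score is therefore at least $\eta\theta/8=\Omega(2^{-b}d^{-6})$.

*No case.* Fix a fractional input of cost at most $1$. Define

$$G^B_\omega(y)=\mathbb E_g\,x_{\omega-g,\,Z(B,y-g)},\qquad \bar G^A=\mathbb E[G^B\mid A],$$

where $B$ is a successor of $A$. Given $A$, the tree accepts with probability at most $\mathrm{val}(\bar G^A)$. We check the two hypotheses of Lemma 2 for almost all $A$.

(i) *The means are small.* Fix $\omega=(m,a)$ and put $\mu(B)=\mathbb E_yG^B_\omega(y)$. The symbol $\omega-g$ is uniform among $2^m$ symbols, and $y-g$ is independent of $g$. The cost bound therefore gives $\mathbb E\mu\le2^{-m}$.

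Condition on the set $P$ of coordinates with nonzero tag. This expresses $\mu$ as $\mathbb E_P\mu^P$, where $\mu^P$ has values in $[0,1]$ and depends only on the coordinates of $B$ in $P$. In the orthogonal decomposition over $V^L$, the component $\mu^P_X$ vanishes unless $X\subseteq P$. Cauchy–Schwarz gives

$$\|\mu_X\|_2^2\le\beta^{|X|}\,\mathbb E_P\|\mu^P_X\|_2^2.$$

Summing over $X\ne\emptyset$ yields $\mathrm{Var}\,\mu\le\beta$. The function $\mathbb E[\mu(B)\mid A]$ has no larger variance. By Chebyshev's inequality and a union bound over $\Omega$, the hypothesis on means fails with probability at most $|\Omega|4^{n^2}\beta\le2^{-n^2}$.

(ii) *The influences are small.* For a random edge $(v,v')$ and any $f,f':V\to[0,1]$, we claim that

$$\mathbb E f(v)f'(v')\le\xi\delta\,(1+3\mathbb Ef/\delta)(1+3\mathbb Ef'/\delta).\tag{7}$$

For indicator functions, split both sets into as few pieces as possible of size at most $\lfloor\delta|V|/2\rfloor$, which is at least $\delta|V|/3$. Any two pieces lie in a common set of size $\delta|V|$, so they contribute at most $\xi\delta$. The general case follows by integrating over level sets.

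Write $I(A)=I_\tau(\bar G^A)$ and $J(B)=I_{\tau/2}(G^B)$. Features are indexed by multisets, so permuting the coordinates of $A$ or $B$ permutes these lists in the same way. Hence

$$\mathbb E|I(A)\cap J(B)|=L\Pr[1\in I(A)\cap J(B)].$$

Condition on coordinates $2,\dots,L$ of $A$ and $A'$. Let $f(v)$ indicate that $1\in I(A)$ when $A_1=v$. Let $f'(v')$ be the probability that $1\in J(B)$ when $A'_1=v'$. Averaged over the conditioning, $\mathbb Ef$ is at most $Q/L$.

We bound $\mathbb Ef'$ for every value of the conditioning. When $v'$ is uniform, coordinate $1$ of $B$ is exchangeable with the resampled coordinates among $2,\dots,L$. Given that there are $h$ of these, coordinate $1$ lies in $J(B)$ with probability at most $Q/(h+1)$. Since $h$ is binomial with parameters $L-1$ and $1/(4n)$, we have $\mathbb E[1/(h+1)]\le4n/L$. Thus $\mathbb Ef'\le4nQ/L$.

Now (3), (7) and $1\le L\delta\le2/\beta$ give

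$$\frac\tau2\Pr[I(A)\ne\emptyset]\le\mathbb E|I(A)\cap J(B)|\le\frac{2\xi}\beta(1+3Q)(1+12nQ).$$

By (6), $\Pr[I(A)\ne\emptyset]\le2^{-n^2}$.

Together with Lemma 2, (i) and (ii) bound the score by $2^{-\gamma n^2+O(n)}$.

*Unanimity.* Apply Lemma 3 as in (5). Its upper bound also holds for fractional inputs, by the same proof. Give the selector bits equal costs totaling $2^{-b-2}$. Then give each tree a private *flag*, tested at the root, that makes it accept. The flags have equal costs totaling $2^{d^2}$.

In the yes case, flagging the remaining trees costs at most $2^{-2d^2}$. We reach score $1$ at total cost at most $2^{-b}$. In the no case, flags of total cost at most $1$ add at most $2^{-d^2}$ to the score. So every fractional input of cost at most $1$ has score at most $s(d,b)$.

*Unit costs.* The costs take a constant number of distinct positive values. They have a common denominator $M$ of polynomial magnitude, which we take divisible by $2^b$. Replace a feature of cost $c$ by $Mc$ copies of cost $1$, and let every node independently choose a uniform copy to test. The numbers of copies have a common multiple of polynomial magnitude, and each tree has constant size. So we can list these choices as a random forest of polynomial size.

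Put $k=2^{-b}M$. In the yes case, give every copy the value of its original. In the no case, an input with at most $M=2^bk$ ones has the same score as the fractional input that averages the copies of each feature. That input has cost at most $1$. □

## 4. A LINEAR PROGRAMMING APPROACH

We now match both hardness results. The algorithm solves a relaxation, rounds it, and repairs the cost. Throughout this section $d\ge2$, and we are in one of two settings:

- the features are arbitrary and $b=0$;
- all features are binary and $1\le b\le d$.

We first remove every test whose outcome is determined by the tests above it.

### 4.1 Relaxation

Let $S_i(q)$ be the set of partitions of feature $i$ that are compatible with the path to node $q$. We use a variable $v_{ij}\ge0$ for each partition and a variable $\phi_{t,q}\ge0$ for each node. Partitions of infinite cost have $v_{ij}=0$. Write $v_i(S)=\sum_{j\in S}v_{ij}$. The relaxation is

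$$\begin{aligned}\text{minimize}\quad&\sum_{i,j}C_{ij}v_{ij}\\ \text{subject to}\quad&\sum_tw_t\sum_kh_{t,k}\phi_{t,k}\ge z,\\&\sum_jv_{ij}=1,\qquad\phi_{t,\mathrm{root}}=1,\\&\phi_{t,q}=\phi_{t,q'}+\phi_{t,q''}\quad\text{if $q$ has children }q',q'',\\&\phi_{t,q}\le v_i(S_i(q))\quad\text{for all }t,q,i.\end{aligned}\tag{8}$$

Every feasible input gives a solution of the same cost.

### 4.2 Rounding

Round the features independently. If $b=0$, feature $i$ takes partition $j$ with probability $v_{ij}$. If $b\ge1$, feature $i$ is changed with probability $\min\{1/2,\,2^bv_{ij}\}$, where $j$ is the partition that does not contain $x_i^c$. The expected cost is at most $2^b$ times the objective value in (8).

Put

$$\Theta=d^{-2d}\,2^{-\lceil\gamma(d-b)^2\rceil-3d-1}.$$

**LEMMA 5.** *The rounded input satisfies $\mathbb EF(\mathbf x)\ge\Theta z^{d+1}$.*

PROOF. Fix a tree $f$, drop the index $t$, and let $y=\sum_kh_k\phi_k$. By convexity of $y^{d+1}$, it suffices to show that $\mathbb Ef(\mathbf x)\ge\Theta y^{d+1}$. Assume $y>0$.

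*Marking.* At each node, testing some feature $i$, mark exactly one child. If $b=0$, mark the child $q$ with the smaller value of $v_i(S_i(q))$, breaking ties arbitrarily. If $b\ge1$, mark the child that requires a change.

Condition on reaching the parent. An unmarked child is then reached with probability at least $1/2$. A marked child $q$ is reached with probability at least $\frac12\min\{1,2^b\phi_q\}$, by the last constraint of (8). So every leaf $k$ with $\phi_k>0$ satisfies

$$\Pr[\mathbf x\text{ reaches }k]\ge2^{-d}\prod_{\text{marked $q$ on the path to }k}\min\{1,2^b\phi_q\}.\tag{9}$$

*Discarding nodes of small flow.* An *anchor* is a node at depth $b$ or a leaf at smaller depth. There are at most $2^b$ anchors, and every root-to-leaf path contains exactly one. Put $\zeta=y/(2d^2)$. Discard the following nodes together with their descendants:

- every anchor $q$ with $\phi_q<\zeta2^{-b}$;
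- every marked node $q$ strictly below an anchor whose run lengths $(r_1,\dots,r_j)$, counted from that anchor, satisfy $\phi_q<\zeta2^{-b}\pi_N(r_1,\dots,r_j)$ for some $N$ with $j\le N\le d$.

The first rule discards leaves of total flow at most $\zeta$. In the second rule, a node is determined by its anchor and its run lengths. The values of $\pi_N$ on sequences of length $j$ sum to $1$, so each pair $(j,N)$ also discards flow at most $\zeta$.

The discarded flow is thus at most $\zeta(1+d(d+1)/2)\le y/2$. Hence the remaining leaves of positive flow satisfy

$$\sum_kh_k\ge\sum_kh_k\phi_k\ge y/2.$$

*The remaining leaves.* Let such a leaf have run lengths $r$ below its anchor, so that $|r|\le d-b$. Put $H(r)=0$ if $r$ is empty. In (9), a marked node at or above the anchor contributes at least $\zeta$. The $j$-th marked node below it contributes at least $\zeta\pi_N(r_{\le j})$, where $N$ is the number of entries of $r$. By Lemma 1(a), the leaf is reached with probability at least

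$$2^{-d}\zeta^d\,2^{-H(r)}\ge\zeta^d\,2^{-\gamma(d-b)^2-2d}.$$

Multiplying by $y/2$ proves the lemma. □

### 4.3 Overall algorithm

So far the score and the cost are controlled only in expectation. We now obtain both guarantees from a single input.

**THEOREM 3.** *Consider an OAE instance of depth $d\ge2$ with finite OPT. Let $b=0$, or let all features be binary and let $b\le d$ be a positive integer. A deterministic algorithm, running in time $(\text{input size})^{O(d)}$, finds an input $\mathbf x$ with*

$$\ell(\mathbf x)\le2^b\,\mathrm{OPT},\qquad F(\mathbf x)\ge2^{-6d-1}\Theta z^{d+1}=z^{d+1}\,2^{-\gamma(d-b)^2-O(d\log d)}.$$

PROOF. If $D<2d$, use exhaustive search. Otherwise, enumerate all choices of $2d$ features and of a partition for each. We analyze the choice that agrees with an optimal input on its $2d$ most expensive features. Let $c$ be their total cost, and let $m$ be the smallest of their costs.

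Substitute these values into the trees. On the remaining features, forbid all partitions of cost above $m$, and solve (8). The value $c'$ satisfies $c+c'\le\mathrm{OPT}$. Round as in Section 4.2. Let $\ell'$ denote the cost on the remaining features, and put $\Lambda=2^bc'+dm$.

*Derandomization.* Conditioning on a leaf affects at most $d$ features, each of cost at most $m$. So the conditional mean of $\ell'$ is at most $\Lambda$. Leaf values are nonnegative, and Lemma 5 therefore gives

$$\mathbb E\big[F(\mathbf x)(2\Lambda-\ell'(\mathbf x))\big]\ge\Lambda\Theta z^{d+1}.$$

The left side can be computed leaf by leaf under any product distribution. If $\Lambda>0$, the method of conditional expectations finds an $\mathbf x$ with

$$F(\mathbf x)\ge\Theta z^{d+1}/2,\qquad\ell'(\mathbf x)\le2\Lambda.$$

If $\Lambda=0$, all allowed partitions are free, and applying the method to $F$ alone gives the same conclusion.

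*Repairing the cost.* Each remaining feature costs at most $m\le\Lambda/d$ in $\mathbf x$. Pack these features in order into bins of capacity $\Lambda/d$, opening a new bin whenever the next feature does not fit. Two consecutive bins together cost more than $\Lambda/d$, so there are at most $4d$ bins.

A *candidate* keeps the values of $\mathbf x$ on exactly $d$ of the enumerated features and on at most $d$ bins. It resets all other features to $\mathbf x^c$. There are at most $2^{6d}$ candidates, and each costs at most

$$(c-dm)+\Lambda=c+2^bc'\le2^b\,\mathrm{OPT}.$$

A path of an original tree tests at most $d$ features. Hence every leaf reached by $\mathbf x$ is also reached by some candidate, and the scores of the candidates sum to at least $F(\mathbf x)$. One of them has score at least $2^{-6d-1}\Theta z^{d+1}$.

The algorithm returns the cheapest candidate that reaches this score, over all enumerated choices for which (8) is feasible. □

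### 4.4 Discussions

**Tightness.** Take $z=1$. An algorithm that guaranteed a score above $s(d,0)$, at any cost, would decide the problem in Theorem 1. On binary features, an algorithm that guaranteed a score above $s(d,b)$ at cost $2^b\,\mathrm{OPT}$ would decide the problem in Theorem 2. The best polynomial-time guarantees are therefore as follows.

| Features | Allowed cost | Best guaranteed score | Assumption |
|---|---|---|---|
| Arbitrary | Any factor $\ge1$ times OPT | $2^{-\gamma d^2\pm O(d\log d)}$ | P ≠ NP |
| Binary | $2^b\,\mathrm{OPT}$, $0\le b\le d$ | $2^{-\gamma(d-b)^2\pm O(d\log d)}$ | SSEH and P ≠ NP |
| Numerical | OPT | $2^{-\gamma d^2\pm O(d\log d)}$ | SSEH and P ≠ NP |

For the last row, read each test in Theorem 2 as $x_i\ge1$. The lower bound then holds for the Hamming cost and for every cost $\sum_i|x_i|^p$ with $p>0$.

**Other targets.** For $z\ge1/\mathrm{poly}(d)$, including a majority vote, the factor $z^{d+1}$ in Theorem 3 is absorbed by the error term.

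**Scope.** These are worst-case results, asymptotic in $d$. The hard forests are constructed directly and are not the output of a training procedure. We make no claim about performance on benchmark data.

## 5. RELATED WORK

The closest work is that of Cui et al. [8], whose Theorem 1 we strengthen and whose feature and leaf variables we reuse. Exact hardness was also shown by Kantchelian et al. [13] and Mišić [17], and it persists for trees of constant size [4, 19]. Chen et al. [7] give verification algorithms for few trees or few features. Mišić [17] bounds the additive error caused by truncating an integer program at a given depth. Artelt et al. [2] survey the complexity of counterfactual explanations and prove inapproximability results for them. To our knowledge, none of these works determines the attainable score as a function of depth and budget.

Gap results also follow from constraint satisfaction. A predicate on $d$ bits is a tree of depth $d$. Chan [6] thus gives a gap of $1-\varepsilon$ versus $O(d2^{-d})$, and Huang [12] gives $1$ versus $2^{-d+\tilde O(d^{1/3})}$. For large alphabets, Chan [6] and Minzer and Zheng [16] give strong bounds in terms of arity and alphabet size. Chan's predicates can be combined with selector bits and equality tests to give a gap exponential in $d^2$. That route gives leading constant $1/8$ and no unanimity. Ghoshal and Lee [11] study Boolean constraints under a budget, assuming SSEH. They relate their approximability to that of the densest subhypergraph problem, with the arity treated as a constant.

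Several of our tools are borrowed. Long codes and influence decoding follow Khot et al. [14]. Tests with weakly correlated queries appear in [11, 15], and the induction in Lemma 2 is in the style of De, Mossel and Neeman [9]. The erasures and the symmetry argument of Section 3.5 come from [11, 21, 22]. Lemma 4 places a fixed gadget on a spectral expander, as Alon and Capalbo [1] do. Bafna and Vyas [3] obtain perfect completeness by a different method. Node flows for counterfactual search appear in [20], and enumerating the most expensive items is a knapsack technique [23].

What we add is the run-length distribution that makes the upper and lower bounds meet, the probing trees that realize it, and a rounding procedure that attains it within a budget.

## 6. CONCLUSIONS

We determined how well optimal action extraction can be approximated at depth $d$, up to $O(d\log d)$ in the exponent. When a unanimous vote is attainable, a score of about $2^{-\gamma d^2}$ can be reached at no more than the optimal cost. With categorical features it is NP-hard to do better at any price. With binary features, each doubling of the budget is worth one level of depth, and under SSEH it is worth no more.

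Two questions remain. Can SSEH be removed from Theorem 2? What is the trade-off for numerical features when the budget exceeds the optimum?
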